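# Copula Structure Analysis without Ellipticity: Exact Dimension Reduction for Smooth Copulae and Tail Copulae

Claude

*Autonomous unpublished manuscript*

**Summary**

We ask which dependence structures can be reduced in dimension without loss, in the sense that every group of variables acts on the others through only $r$ statistics. Consider a positive, twice continuously differentiable copula density which satisfies a row deletion condition on a dense set. We show that such a reduction forces its logarithm to be, locally on that set, a function of exactly $r$ sums of univariate scores plus univariate terms. The scores are essentially unique, and the deletion of two variables in the condition cannot be replaced by that of one. For tail copulae, under the same assumptions, the scores are parametric: they are given by a loading matrix and by an $r\times r$ matrix which takes the place of the tail index. For positive analytic tail densities this form holds with at most $3r$ scores and no deletion condition, and we list all cases with $r=1$ in dimension at least four. Finally, under the deletion condition and domain of attraction, bias and normalization assumptions, we obtain asymptotically normal rank-based estimators of both matrices and a $\chi^2$-test for $r$. Neither ellipticity nor latent variables are assumed.

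*Keywords:* copula structure analysis, dimension reduction, factor analysis, Hüsler–Reiss model, scaled extremal Dirichlet model, sufficiency, tail copula.

## 1 Introduction

In a normal factor model with $m$ factors, any group of variables can be replaced by $m$ weighted sums without changing the conditional distribution of the others. This is an exact dimension reduction, and it is a property of the copula. Klüppelberg and Kuhn (2006) carried factor analysis over to elliptical copulae and their tail copulae, in order to reduce the dimension of non-linear and extreme dependence. Ellipticity supplies the correlation matrix to be decomposed and, in the extremes, a tail index. One would like to know whether loadings and tail index are features of that particular family or of dimension reduction itself.

Later work has refined the elliptical analysis (Wegkamp and Zhao 2016) and proposed other models. Among these are copulae with conditionally independent components (Krupskii and Joe 2013), max-linear and latent linear models for extremes (Einmahl, Krajina, and Segers 2012; Boulin and Bücher 2026), and principal subspaces of extremes (Drees and Sabourin 2021). In each case a form for the low-dimensional structure is postulated.

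We derive the form. Suppose that the density is positive and smooth, and that every group of variables can be replaced by $r$ statistics, which may be non-linear and may differ arbitrarily from group to group. Under a row deletion condition, Theorem 3.2 shows that locally the statistics can be taken to be sums $\sum_j T_j(x_j)$, with the same scores $T_j$ for all groups. For a tail copula, Theorem 3.6 shows that the scores are matrix powers $x^{M}l_j$, or their logarithmic limits. Thus a loading matrix and a matrix-valued tail index always exist in this class. The elliptical factor model is the case $M=-\alpha^{-1}\operatorname{diag}(1,\dots,1,2)$. The logistic, negative logistic, Dirichlet and Hüsler–Reiss factor models correspond to other matrices $M$. As a consequence, a nonparametric hypothesis about extreme dependence can be tested by parametric moment conditions.

The closest classical result is the theorem of Darmois, Pitman and Koopman (1936), extended to non-identical distributions by Barankin and Maitra (1963) and applied to factor analysis by Bartholomew (1984). It starts from independence given a parameter or a latent variable, which makes the log-likelihood additive. Here additivity has to be proved. For scalar aggregates in utility theory, a result of this kind is due to Gorman (1968); vector-valued aggregates in demand systems are studied by Fally and Ligon (2025). Our passage from scores to matrix powers uses the translation argument of Dynkin (1951) and Ferguson (1962).

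The exact count of $r$ scores meets a known obstacle. A symmetric matrix whose off-diagonal blocks have rank at most $r$ need not be diagonal plus rank $r$; see Albert (1944), Drton, Sturmfels, and Sullivant (2007, Proposition 13) and, for comparisons of the two ranks, Karam (2026). We overcome it with a two-row version of the deletion condition of Anderson and Rubin (1956). Our results concern exact reductions only.

Section 2 contains the definitions. Section 3 states the structure theorems, first for general densities and then for tail copulae. Section 4 treats estimation and model selection in the extremes, and Section 5 gives examples. All proofs are collected in Section 6.

## 2 Preliminaries

Let $D=\{1,\dots,d\}$, $d\ge2$. For $B\subset D$ we write $B^c=D\setminus B$, and $x_B=\pi_Bx$ for the corresponding subvector. For matrices, $N_B$ consists of the rows in $B$, $H_{AB}$ is a block, and col denotes the column space. "Analytic" means real analytic.

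**Definition 2.1.** *Let $X$ have continuous margins $F_1,\dots,F_d$ and put*
$$\lambda_t(x)=t^{-1}P\big(1-F_j(X_j)\le tx_j,\ j\in D\big),\qquad x\in(0,\infty)^d .$$
*The* tail copula *is $\lambda=\lim_{t\downarrow0}\lambda_t$, if the limit exists. A function $h$ on $\mathbb R^d$ is its* tail density *if $\lambda(e^{y_1},\dots,e^{y_d})=\int_{(-\infty,y]}h(z)\,dz$.*

Since $\lambda$ is homogeneous and $\lambda(x)\le\min_jx_j$, a continuous tail density satisfies
$$h(y+s\mathbf 1)=e^sh(y),\qquad \int h(y)\,dy_{D\setminus j}\le e^{y_j}. \tag{2.1}$$
Conversely, every continuous $h\ge0$ with (2.1) is the tail density of an extreme value copula. The missing marginal mass is placed on the axes of the exponent measure.

To treat both settings together, we call $p$ a *smooth density* if it is a positive $C^2$ function on $I^d$, where $I$ is an open interval. For a copula density $I=(0,1)$, and for a tail density $I=\mathbb R$. Throughout, $f=\log p$ and $H$ is the Hessian of $f$. The off-diagonal entries of $H$ are local dependence functions in the sense of Holland and Wang (1987).

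**Definition 2.2.** *A smooth density is* $r$-reducible *if for every nonempty $B\subsetneq D$ there are a $C^1$ map $S_B:I^B\to\mathbb R^r$ and functions $g_B,k_B$ such that*
$$p(x)=g_B(x_B)\,k_B\big(S_B(x_B),x_{B^c}\big). \tag{2.2}$$

Thus the conditional distribution of $x_{B^c}$ given $x_B$ depends only on $S_B(x_B)$. We work with the following infinitesimal version.

**Definition 2.3.** *Let $\mathcal A_B(x_B)\subset\mathbb R^B$ be the affine hull of $\{\nabla_Bf(x_B,z):z\in I^{B^c}\}$. The* dependence dimension $\dim p$ *is the largest dimension of these spaces, over all $B$ and $x_B$.*

**Lemma 2.4.** *If $p$ is $r$-reducible, then $\dim p\le r$. Conversely, if $\dim p\le r$, then (2.2) holds locally in $x_B$ on a dense open subset of $I^B$, for all $x_{B^c}$.*

The dependence dimension is unchanged by smooth changes of variable in the separate coordinates, and by adding univariate functions to $f$. The same holds for the next condition.

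**Definition 2.5.** *Let $r\ge1$. Condition* $(\mathrm D_r)$ *holds at $x$ if, for any two indices $j,k$, there are disjoint sets $A,B\subset D\setminus\{j,k\}$ of size $r$ with $\det H_{AB}(x)\ne0$. We denote the open set of such points by $G$.*

The condition requires $d\ge2r+2$, and it implies $\dim p\ge r$. If $p$ is analytic, then $G$ is dense as soon as it contains one point.

## 3 Copula structure models without ellipticity

### 3.1 The score model

**Definition 3.1.** *A smooth density has* scores of order $m$ *if there are dense open sets $J_j\subset I$ and $C^1$ functions $T_j:J_j\to\mathbb R^m$, $a_j:J_j\to\mathbb R$ such that, near every point of a dense open set,*
$$f(x)=\Phi\Big(\sum_{j=1}^dT_j(x_j)\Big)+\sum_{j=1}^da_j(x_j) \tag{3.1}$$
*for some $C^1$ function $\Phi$. Only $\Phi$ may depend on the neighbourhood.*

Put $t_j=T_j'$ and $b_j=a_j'$. Let $L(x)$ be the $d\times m$ matrix with rows $t_j(x_j)^T$, and let $b(x)=(b_j(x_j))_j$. By the constant rank theorem, Definition 3.1 is equivalent to
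$$\nabla f(x)-b(x)\in\operatorname{col}L(x)\quad\text{on a dense open set.} \tag{3.2}$$

**Theorem 3.2.** *Let $p$ be a smooth density.*

*(i) If $p$ has scores of order $m$, then $\dim p\le m$.*

*(ii) If $\dim p\le r$ and $(\mathrm D_r)$ holds on a dense set, then $p$ has scores of order $r$. One can take $J_j=\pi_j(G)$, and (3.1) holds near every point of $G$.*

*(iii) In the situation of (ii), any other scores of order $r$ satisfy $\tilde t_j=Pt_j$ and $\tilde b_j=b_j+\eta^Tt_j$ on their common domain. The invertible matrix $P$ and the vector $\eta$ are constant and do not depend on $j$.*

The local formulation cannot be avoided. For $d\ge4$, the copula density $1+\frac12\prod_j(1-2u_j)$ is 1-reducible and satisfies $(\mathrm D_1)$ on a dense set. Its scores $\log|1-2u_j|$ are singular at $1/2$, and $\Phi(z)=\log(1\pm e^z/2)$ has two branches. The deletion of two variables is also needed.

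**Proposition 3.3.** *Let $r\ge2$ and $d=2r+1$. There are Gaussian copula densities and Hüsler–Reiss tail densities of dependence dimension $r$ which satisfy the one-index version of $(\mathrm D_r)$ everywhere, but have no scores of order $r$.*

### 3.2 The model in the extremes

A reduction of the copula is inherited by its tail.

**Proposition 3.4.** *Let $c$ be a smooth copula density and $h$ a smooth tail density. If*
$$t^{d-1}e^{y_1+\dots+y_d}\,c(1-te^{y_1},\dots,1-te^{y_d})\to h(y),\qquad t\downarrow0,$$
*locally uniformly, then $\dim h\le\dim c$.*

The scores of a copula are arbitrary curves. In the tail only finitely many parameters remain.

**Definition 3.5.** *A smooth tail density follows a* power model of order $m$ *if it has scores of the form*
$$T_j(y)=\int_0^ye^{sM}l_j\,ds,\qquad b_j(y)=\gamma_j+\beta^TT_j(y), \tag{3.3}$$
*where $M\in\mathbb R^{m\times m}$, $l_j,\beta\in\mathbb R^m$ and $\gamma_j\in\mathbb R$. We call $L=(l_1,\dots,l_d)^T$ the* loading matrix *and $M$ the* index matrix.

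The following is our main result.

**Theorem 3.6.** *Let $h$ be a smooth tail density with $\dim h=r\ge1$.*

*(i) If $(\mathrm D_r)$ holds on a dense set, then $h$ follows a power model of order $r$. The pair $(M,L)$ is unique up to replacement by $(PMP^{-1},LP^T)$ with $P$ invertible. Given $(M,L)$, the pair $(\beta,\gamma)$ is unique up to replacement by $(\beta+M^T\eta,\gamma+L\eta)$.*

*(ii) If $h$ is analytic, then without any further condition it follows a power model of order at most $3r$.*

By Theorem 3.2(i), an order below $r$ is impossible. We do not claim that the factor 3 is optimal.

**Remark 3.7.** If $M$ is invertible, then $\beta$ can be taken to be zero. With $x_j=e^{y_j}$ the model then reads, locally,
$$h=\prod_{j=1}^dx_j^{\gamma_j}\;\varphi\Big(\sum_{j=1}^dx_j^{M}l_j\Big).$$
The matrix $P$ plays the role of a factor rotation. In case (i), the eigenvalues of $M$ are invariants of the tail copula.

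### 3.3 Dependence dimension one

For $r=1$, homogeneity also determines $\Phi$, and we obtain a complete list. Below, $C>0$ is a constant small enough for (2.1).

**Theorem 3.8.** *Let $d\ge4$. A positive analytic tail density has dependence dimension one if and only if it has one of the following forms.*

*(i) For some $\mu\ne0$, $w_j>0$ and $\rho_j>\max(0,1/\mu)$,*
$$h(y)=C\prod_je^{\mu\rho_jy_j}\Big(\sum_jw_je^{\mu y_j}\Big)^{1/\mu-\sum_j\rho_j}.$$

*(ii) $h(y)=C\exp(\gamma^Ty-y^T\Omega y/2)$, where $\sum_j\gamma_j=1$ and*
$$\Omega=\operatorname{diag}(w)-ww^T\Big/\sum_jw_j$$
*is positive semidefinite of rank $d-1$, with all $w_j$ and their sum nonzero.*

*(iii) $h(y)=Ce^{y_i}\prod_{j\ne i}q_j(y_j-y_i)$ for some $i$. Here either all $q_j$ are normal densities, or $q_j(u)=\exp(\mu\rho_ju-w_je^{\mu u})$ with parameters as in (i).*

Up to the weights of the margins, (i) is the scaled extremal Dirichlet model of Belzile and Nešlehová (2017). It contains the logistic model ($\rho_j=1$, $\mu>1$), the negative logistic model ($\rho_j=1$, $\mu<0$) and the model of Coles and Tawn (1991) ($\mu=-1$). In the same sense, (ii) is the model of Hüsler and Reiss (1989) with variogram $1/w_j+1/w_k$. In (iii) one of the observed variables is itself the factor.

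## 4 Methodology

### 4.1 Moment conditions

The function $\Phi$ is unknown, but it can be eliminated by integrating by parts along the level sets of $\sum_jT_j$. This is related to score matching (Hyvärinen 2005; de Fondeville and Davison 2018), where integration by parts eliminates a normalizing constant.

Fix $1\le r<d$. We normalize a power model of order $r$ by requiring that the first $r$ rows of $L$ form the identity matrix and that $\gamma_1=\dots=\gamma_r=0$. This is possible whenever those rows are linearly independent. The free entries of $(M,L,\beta,\gamma)$ form a vector $\vartheta$, which we restrict to a compact set $\Theta\subset\mathbb R^{d(r+1)}$.

Choose indices $j_i\in\{r+1,\dots,d\}$ and open axis-parallel cubes $C_i\subset\mathbb R^d$, $i\in\mathbb N$, with two properties. First, the right endpoints of the intervals $\pi_1(C_i)$ are distinct. Second, for every $j>r$, every nonempty open set contains a cube $C_i$ with $j_i=j$. Let $\psi_i$ be the product of $d$ shifted and rescaled copies of $\exp\{-1/(1-u^2)\}1_{\{|u|<1\}}$ which is positive exactly on $C_i$. Define
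$$g_i(y;\vartheta)=\det\Big(t_j(y_j)^T,\ \partial_j\psi_i(y)+b_j(y_j)\psi_i(y)\Big)_{j\in\{1,\dots,r,j_i\}}. \tag{4.1}$$
Put $g=(g_1,\dots,g_q)^T$, $\nu(dy)=h(y)\,dy$ and $m(\vartheta)=\int g(y;\vartheta)\,\nu(dy)$. We shall see that $m$ vanishes at the true parameter, whatever $\Phi$ is.

### 4.2 Estimation and model selection

Let $X_1,\dots,X_n$ be iid copies of $X$, let $R_{ij}$ be the rank of $X_{ij}$ in the $j$th margin, and let $k=k(n)$ be an intermediate number of upper order statistics.

**Definition 4.1.** *Put $\widehat Y_{ij}=\log\{(n+1-R_{ij})/k\}$, $\widehat\nu=k^{-1}\sum_i\delta_{\widehat Y_i}$ and $\widehat m(\vartheta)=\int g(y;\vartheta)\,\widehat\nu(dy)$. Let $\tilde\vartheta$ minimize $|\widehat m|$ on $\Theta$, and define*
$$\widehat g^*(y)=g(y;\tilde\vartheta)+\sum_{j=1}^d\int\partial_jg(z;\tilde\vartheta)\,e^{-z_j}1_{\{y_j\le z_j\}}\,\widehat\nu(dz),\qquad \widehat\Gamma=\int\widehat g^*\widehat g^{*T}d\widehat\nu . \tag{4.2}$$
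*The test statistic is*
$$\mathcal T=k\min_{\vartheta\in\Theta}\widehat m(\vartheta)^T\widehat\Gamma^{-1}\widehat m(\vartheta),$$
*and $\widehat\vartheta$ is a minimizer. If $\widehat\Gamma$ is singular, we put $\mathcal T=\infty$ and $\widehat\vartheta=\tilde\vartheta$.*

**Theorem 4.2.** *Assume the following.*

*(C1) The measures $t^{-1}P\big((1-F_j(X_j))_j/t\in\cdot\big)$ converge vaguely on $[0,\infty]^d\setminus\{(\infty,\dots,\infty)\}$ as $t\downarrow0$, and $\lambda$ has a smooth tail density $h$.*

*(C2) $k\to\infty$, $k/n\to0$, and $\sqrt k(\lambda_{k/n}-\lambda)\to0$ locally uniformly on $(0,\infty)^d$.*

*Then there is a $q_0$, depending on $h$, $\Theta$ and the sequence $(j_i,C_i)$, such that the following holds for each fixed $q\ge q_0$.*

*(i) Suppose that $\dim h=r$ and that $(\mathrm D_r)$ holds on a dense set. Suppose also that the first $r$ rows of $L$ are linearly independent and that the normalized parameter $\vartheta_0$ is interior to $\Theta$. Then $\widehat\Gamma$ converges in probability to a nonsingular matrix $\Gamma$, the Jacobian $\Delta$ of $m$ at $\vartheta_0$ has full column rank, and*
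$$\sqrt k(\widehat\vartheta-\vartheta_0)\xrightarrow{d}\mathcal N\big(0,(\Delta^T\Gamma^{-1}\Delta)^{-1}\big),\qquad \mathcal T\xrightarrow{d}\chi^2_{q-d(r+1)} .$$

*(ii) If $\dim h>r$, then $\mathcal T\to\infty$ in probability.*

One can therefore test $r=1,2,\dots$ in turn and stop at the first value which is not rejected. The rate $\sqrt k$ is the one obtained by Klüppelberg and Kuhn (2006, Theorem 4.16) in the elliptical case. No density has to be estimated. The proof does not give an explicit value of $q_0$.

## 5 The new models at work

**Example 5.1.** [Copulae] Whenever their densities are smooth, the following copulae have the form (3.1) globally. Archimedean copulae have one score. Mixtures of $m+1$ product densities have $m$ scores, namely log-likelihood ratios. Next, let $L_0$ be a $d\times m$ matrix and $V$ a positive diagonal matrix, and consider
$$Z=L_0\zeta+\sigma V\varepsilon ,$$
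where $\varepsilon$ is standard normal and independent of $(\zeta,\sigma)\in\mathbb R^m\times(0,\infty)$. Whatever the law of $(\zeta,\sigma)$, the density of $Z$ is a function of the $m+1$ sums
$$L_0^TV^{-2}z,\qquad z^TV^{-2}z. \tag{5.1}$$
The same is true of every elliptical density with dispersion matrix $R=L_0L_0^T+V^2$.

**Example 5.2.** [Elliptical tails] Take this $R$ and a generating variable which is regularly varying with index $-\alpha$; see Hult and Lindskog (2002). If $R$ is a correlation matrix, then with $z_j=e^{-y_j/\alpha}$,
$$h(y)\propto(z^TR^{-1}z)^{-(\alpha+d)/2}\prod_jz_j .$$
By (5.1) this is a power model with
$$M=-\alpha^{-1}\operatorname{diag}(1,\dots,1,2),\qquad L=V^{-2}(L_0,\mathbf 1).$$
Write $R^{-1}=V^{-2}-WW^T$, where $\operatorname{col}W=\operatorname{col}V^{-2}L_0$. In the coordinates $z$, the Hessian of $f$ agrees off the diagonal with a positive combination of $WW^T$ and $(R^{-1}z)(R^{-1}z)^T$. That combination has the column space of $V^{-2}(L_0,z)$. Hence $(\mathrm D_{m+1})$ holds on a dense set if $d\ge2m+4$ and any $m$ rows of $L_0$ are linearly independent.

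Multiplying $h$ by any smooth function of $L_0^TV^{-2}z/(z^TV^{-2}z)^{1/2}$ with values in $(0,1]$ gives another tail density. It is in general not elliptical, but it has the same $M$ and $L$ and satisfies the same moment conditions.

**Example 5.3.** [Other index matrices] A Hüsler–Reiss density whose precision matrix is diagonal plus a symmetric matrix of rank $m$ is a power model of order $m$ with $M=0$. Any square matrix $M'$ can occur as a block of the index matrix. Indeed, let $h_0$ be logistic with parameter $\mu$, put $s(y)=\mu^{-1}\log\sum_je^{\mu y_j}$, and let $\varphi$ be smooth with values in $(0,1]$. Then
$$h(y)=h_0(y)\,\varphi\Big(\sum_je^{(y_j-s(y))M'}l_j'\Big)$$
is a power model with $M=\operatorname{diag}(\mu,M')$.

## 6 Proofs

For $z^0,\dots,z^\ell\in I^{B^c}$ put
$$\Psi(x_B)=\big(f(x_B,z^i)-f(x_B,z^0)\big)_{i=1}^{\ell}. \tag{6.1}$$
Then $\dim\mathcal A_B(x_B)\ge\ell$ if and only if some such map has rank $\ell$ at $x_B$. Note also that the columns of $H_{BB^c}(x)$ lie in the direction space of $\mathcal A_B(x_B)$.

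**Proof of Lemma 2.4:** Assume (2.2), and suppose that some $\Psi$ has rank $r+1$ on an open set. On a smaller open set $S_B$ has constant rank, so its level sets are submanifolds of codimension at most $r$. By (2.2), $\Psi$ is constant on them, a contradiction.

Conversely, $\dim\mathcal A_B$ is lower semicontinuous, hence locally constant on a dense open set. Near a point of this set choose $\Psi$ with $\ell=\dim\mathcal A_B$ and rank $\ell$, and take a neighbourhood in which its level sets are connected. For every $z$, the gradient of $f(\cdot,z)-f(\cdot,z^0)$ lies in the span of the gradients of the components of $\Psi$. Hence this difference is a function of $\Psi$, which gives (2.2). $\square$

The proof of Theorem 3.2 rests on two matrix lemmas. The first uses a skew-symmetric matrix of indeterminates, a device familiar from matching theory (Lovász 1979). We write $\Xi=\operatorname{diag}(\xi)$, and $e_j$ for the unit vectors. We use the following fact: if a smooth matrix function $W(\xi)$ has constant rank, and $v^TW=0$ and $Ww=0$ at some point, then at that point
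$$v^T(\partial_jW)w=0. \tag{6.2}$$
To see this, extend $w$ to a smooth field in the kernel and differentiate.

**Lemma 6.1.** *Let $H$ be a symmetric matrix which satisfies $(\mathrm D_r)$, and assume $\operatorname{rank}H_{BB^c}\le r$ for all $B$. Then exactly one matrix $K$ of rank at most $r$ agrees with $H$ off the diagonal. It has rank $r$, and*
$$K_{jj}=H_{jB}H_{AB}^{-1}H_{Aj} \tag{6.3}$$
*whenever $A,B$ are disjoint sets of size $r$, not containing $j$, with $\det H_{AB}\ne0$.*

**Proof:** Formula (6.3) expresses the vanishing of a bordered minor, and it gives uniqueness. For existence consider
$$W(\xi)=\Xi H-H\Xi=\big((\xi_j-\xi_k)H_{jk}\big)_{j,k}.$$
Its principal Pfaffians are affine in each $\xi_j$. If $\xi$ is the indicator of $B$, then $\operatorname{rank}W=2\operatorname{rank}H_{BB^c}\le2r$. Hence the Pfaffians of order greater than $2r$ vanish on $\{0,1\}^d$, and therefore everywhere.

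For each pair $j,k$ take $A,B$ from $(\mathrm D_r)$. The Pfaffian on $A\cup B$ is a nonzero polynomial, since it equals $\pm\det H_{AB}$ at the indicator of $B$. Restrict $\xi$ to an open ball on which none of these polynomials vanishes. There $W$ has rank $2r$, and its columns outside $\{j,k\}$ span its column space. Thus the coordinates $v_j,v_k$ of a vector $v\in\ker W$ can be prescribed freely.

By (6.2), $v_j(Hw)_j=w_j(Hv)_j$ for $v,w\in\ker W$. Hence there are unique numbers $\delta_j(\xi)$, smooth in $\xi$, such that
$$(Hv)_j=-\delta_j(\xi)v_j,\qquad v\in\ker W(\xi).$$
For $k\ne j$ choose $v\in\ker W$ with $v_j=1$ and $v_k=0$. Then $(Hv)_k=0$, so that
$$(\partial_kW)v=e_k(Hv)_k-He_kv_k=0 .$$
As $W$ is linear in $\xi$, the vector $v$ stays in the kernel when $\xi_k$ varies. Therefore $\delta_j$ does not depend on $\xi_k$. Since $W(\xi+s\mathbf 1)=W(\xi)$, it does not depend on $\xi_j$ either.

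Put $K=H+\operatorname{diag}(\delta)$, and let the $\ell$ columns of $N$ be a basis of $\operatorname{col}K$. We have $W=\Xi K-K\Xi$ and $\ker W\subset\ker K$. Hence $Wv=0$ if and only if $Kv=K\Xi v=0$. So $\ker W$ is the left kernel of $(N,\Xi N)$, and this matrix has constant rank $2r$. If $N\theta+\Xi N\theta'=0$, then (6.2) gives $v_j(N\theta')_j=0$ for all $j$ and all $v\in\ker W$. Thus $\theta'=0$ and $\theta=0$. It follows that $2\ell=2r$. $\square$

**Lemma 6.2.** *Let $N$ have $r$ columns and rows indexed by $E$. Assume that after deletion of any one row it contains two disjoint nonsingular $r\times r$ submatrices. Call $B\subset E$* admissible *if $N_B$ and $N_{E\setminus B}$ both have rank $r$. If $w_B\in\operatorname{col}N_B$ for all admissible $B$, then $w\in\operatorname{col}N$.*

**Proof:** If $\xi$ is the indicator of $B$, then $\operatorname{col}(N,\Xi N)=\operatorname{col}N_B\oplus\operatorname{col}N_{E\setminus B}$. This space contains $w$ if $B$ is admissible, and has dimension less than $2r$ otherwise. So $(N,\Xi N,w)$ has rank at most $2r$ on $\{0,1\}^E$. Its minors are affine in each $\xi_j$, so the bound holds for all $\xi$.

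On some open ball, $(N,\Xi N)$ has rank $2r$ even after deletion of any one row. There $w=N\theta(\xi)+\Xi N\theta'(\xi)$ with smooth $\theta,\theta'$. Differentiation in $\xi_j$ gives $(N\theta')_je_j\in\operatorname{col}(N,\Xi N)$. But $e_j$ is not in this space, because the matrix remains injective without row $j$. Hence $N\theta'=0$ and $w=N\theta$. $\square$

**Proof of Theorem 3.2:** (i) If $\dim p>m$, then for some $B$ the vectors $\nabla_Bf(x_B,z^i)$, $0\le i\le m+1$, are affinely independent on an open set of tuples $(x_B,z^0,\dots,z^{m+1})$. For some tuple in this set, (3.2) holds at all the points $(x_B,z^i)$. The vectors then lie in $b_B+\operatorname{col}L_B$, which depends only on $x_B$ and has dimension at most $m$. This is a contradiction.

(ii) For $x\in G$, Lemma 6.1 gives a symmetric matrix $K(x)$ of rank $r$, continuous in $x$. Write $K=N\Sigma N^T$, where $N$ has $r$ columns and $\Sigma$ is nonsingular. Then $H_{AB}=N_A\Sigma N_B^T$ for disjoint $A,B$. Hence $N$ contains two disjoint nonsingular $r\times r$ submatrices after deletion of any two rows. Define the $r$-dimensional affine space
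$$\mathcal A(x)=\nabla f(x)+\operatorname{col}K(x).$$
It depends continuously on $x\in G$, and deleting any two coordinates is injective on it.

*Step 1: the projections of $\mathcal A(x)$.* Fix $k$ and put $E=D\setminus k$. A set $B\subset E$ is admissible for $N_E$ if and only if $\operatorname{rank}H_{B,E\setminus B}(x)=r$. We then call it admissible at $x$. For such $B$, the $r$-dimensional space $\operatorname{col}N_B=\operatorname{col}H_{B,E\setminus B}$ lies in the direction space of $\mathcal A_B(x_B)$. Since $\dim p\le r$, we get $\pi_B\mathcal A(x)=\mathcal A_B(x_B)$. Lemma 6.2 now yields
$$\pi_E\mathcal A(x)=\{w\in\mathbb R^E:\ w_B\in\mathcal A_B(x_B)\text{ for all }B\text{ admissible at }x\}. \tag{6.4}$$
In particular,
$$\nabla_Ef(x')\in\pi_E\mathcal A(x)\qquad\text{for all }x'\in I^d\text{ with }x'_E=x_E. \tag{6.5}$$

*Step 2: changing one coordinate.* We claim that
$$\pi_E\mathcal A(x')=\pi_E\mathcal A(x)\qquad\text{if }x,x'\in G\text{ and }x'_E=x_E. \tag{6.6}$$
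If $x'$ is close to $x$, every set admissible at $x$ is admissible at $x'$. Then (6.4) gives one inclusion, and both spaces have dimension $r$.

Now let $x'$ be arbitrary and $j\in E$. Apply (6.5) at $x+se_j$ for small $s$, and the case just proved to the coordinate $j$. This gives
$$\nabla_{E\setminus j}f(x'+se_j)\in\pi_{E\setminus j}\mathcal A(x+se_j)=\pi_{E\setminus j}\mathcal A(x).$$
Differentiating in $s$, we find $H_{E\setminus j,j}(x')\in\operatorname{col}N_{E\setminus j}(x)$. Consequently $\operatorname{rank}H_{B,E\setminus B}(x')\le\operatorname{rank}N_B(x)$ for all $B\subset E$. Applied to $B$ and to $E\setminus B$, this shows that sets admissible at $x'$ are admissible at $x$. By symmetry the two families coincide, and (6.4) proves (6.6).

*Step 3: separation of variables.* Choose countable dense sets $Q_j\subset I$ with $Q=\prod_jQ_j\subset G$. They exist by Baire's theorem in $(I^{\mathbb N})^d$, since $G$ is open and dense. By (6.6), whenever two points of $G$ differ only in coordinate $k$, there is a unique affine bijection between their spaces $\mathcal A$ which preserves all other coordinates.

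Fix $x^0\in Q$ and an affine bijection $\phi_{x^0}:\mathbb R^r\to\mathcal A(x^0)$. For $x\in Q$, move from $x^0$ to $x$, changing each coordinate once. Composing the corresponding bijections gives $\phi_x:\mathbb R^r\to\mathcal A(x)$. The order of the moves is irrelevant. Indeed, exchanging two successive moves $j,k$ gives two maps into the same space which agree outside the coordinates $j,k$, and these maps are equal. Making the move $j$ first, we see that the $j$th component of $\phi_x$ depends only on $x_j$. Thus
$$\phi_x(\theta)=\big(b_j(x_j)+t_j(x_j)^T\theta\big)_j \tag{6.7}$$
for certain functions $b_j,t_j$ on $Q_j$.

*Step 4: extension.* Let $U\subset G$ be an open box and $x^1\in Q\cap U$. Replace the $j$th coordinate of $x^1$ by $u\in\pi_j(U)$ and transport $\phi_{x^1}$ by the bijection above. The $j$th component of the result is continuous in $u$, and it equals $b_j(u)+t_j(u)^T\theta$ for $u\in Q_j$. Hence $b_j$ and $t_j$ extend continuously to $J_j=\pi_j(G)$.

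By continuity, (6.7) maps $\mathbb R^r$ into $\mathcal A(x)$ for every $x\in U$. If it is bijective at one point of $U$, it stays bijective after a change of one coordinate within $U$, because the unchanged rows have rank $r$. Starting from $x^1$, we conclude that
$$\mathcal A(x)=b(x)+\operatorname{col}L(x),\qquad\operatorname{rank}L(x)=r,\qquad x\in G. \tag{6.8}$$
Since $\nabla f(x)\in\mathcal A(x)$, assertion (ii) follows on taking primitives of $t_j$ and $b_j$.

(iii) Let $(\tilde b,\tilde L)$ satisfy (3.2) on a dense open set $G'$. Differentiate the rows other than $k$ with respect to $x_k$. This gives $H_{D\setminus k,k}=\tilde L_{D\setminus k}w_k$ for some $w_k\in\mathbb R^r$. Hence
$$\tilde L\cdot(w_1,\dots,w_d)\ \text{ has rank at most }r\text{ and agrees with }H\text{ off the diagonal.} \tag{6.9}$$
On $G\cap G'$ this matrix equals $K$, by Lemma 6.1. So $\tilde\phi_x(\theta)=\tilde b(x)+\tilde L(x)\theta$ also parametrizes $\mathcal A(x)$. The affine bijection $\phi_x^{-1}\tilde\phi_x$ is continuous in $x$. It is unchanged when one coordinate of $x$ is changed within $G\cap G'$, since the other rows determine it. The pairs $(x,x')$ for which all $2^d$ coordinatewise mixtures lie in $G\cap G'$ are dense. Hence the bijection is constant, say $\theta\mapsto P^T\theta+\eta$, which is the assertion. $\square$

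**Proof of Proposition 3.3:** In both families $f$ is quadratic in suitable coordinates. The direction space of $\mathcal A_B$ is then $\operatorname{col}H_{BB^c}$, of dimension at most $\min(|B|,|B^c|)\le r$. The off-diagonal entries of $H$ range over a nonempty open subset of $\mathbb R^{d(d-1)/2}=\mathbb R^{dr}$. For almost all of them, every off-diagonal $r\times r$ minor is nonzero. The argument for (6.9) shows that scores of order $r$ require a symmetric completion of rank at most $r$. Such matrices form a set of dimension $dr-r(r-1)/2<dr$, so almost no $H$ has one. $\square$

**Proof of Proposition 3.4:** Put $r=\dim c$ and suppose that $\dim h>r$. After fixing all but $r+1$ coordinates of $x_B$, some map (6.1) for $h$ is a diffeomorphism near a closed ball in $\mathbb R^{r+1}$. The corresponding maps $\Psi_t$ for the rescaled copula densities converge to it uniformly. By Brouwer's theorem their images contain a ball for small $t$. But their Jacobian determinants vanish identically, so their images are null sets by Sard's theorem. This is a contradiction. $\square$

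**Proof of Theorem 3.6:** (i) By (2.1), $\nabla f$ and $G$ are invariant under $y\mapsto y+s\mathbf 1$. Hence $\pi_j(G)=\mathbb R$, and Theorem 3.2 provides continuous functions $t_j,b_j$ on $\mathbb R$. Their translates by $s$ also satisfy (3.2). By Theorem 3.2(iii),
$$\begin{pmatrix}t_j(y+s)\\ b_j(y+s)\end{pmatrix}=\begin{pmatrix}P(s)&0\\ \eta(s)^T&1\end{pmatrix}\begin{pmatrix}t_j(y)\\ b_j(y)\end{pmatrix}.$$
The vectors $t_j(y)$ span $\mathbb R^r$. Therefore the block matrices are uniquely determined and form a continuous one-parameter group. Its generator has the form
$$\begin{pmatrix}M&0\\ \beta^T&0\end{pmatrix}. \tag{6.10}$$
Thus $t_j'=Mt_j$ and $b_j'=\beta^Tt_j$, which is (3.3). Uniqueness follows from Theorem 3.2(iii) and the identity $t_j=l_j+MT_j$.

(ii) We say that a property holds generically if it holds outside the zero set of a nonzero analytic function.

*Step 1: two small sets of variables.* A space $\mathcal A_{B'}$ of dimension $r$ projects onto $\mathbb R^B$ for some $B\subset B'$ of size $r$. Hence $\mathcal A_B=\mathbb R^B$ at some point, and so generically. For $A\subset B^c$, let $\mathcal A_{B|A}(y)$ be the affine hull of the values of $\nabla_Bf$ as $y_A$ alone varies. Its dimension is generically equal to its maximum, which we denote by $\rho(A)$.

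If $\rho(A)<r$, then $\rho(A\cup k)>\rho(A)$ for some $k$. Otherwise there is an open box on which $\mathcal A_{B|A}=\mathcal A_{B|A\cup k}$ for all $k\notin A\cup B$. On this box $\mathcal A_{B|A}$ depends only on $y_B$. It contains $\nabla_Bf(y_B,z)$ for an open set of $z$, hence for all $z$ by analyticity. This contradicts $\rho(B^c)=r$. Adding one index at a time, we find $A$ with $|A|\le r$ and $\rho(A)=r$. Put $E=D\setminus(A\cup B)$.

*Step 2: the remaining derivatives.* Let $j\in E$. The space $\mathcal A_{B\cup j}$ has dimension at most $r$ and generically projects onto $\mathbb R^B$. It is then the graph of an affine function on $\mathbb R^B$. By shift invariance this happens at some point with $y_j=0$. Cramer's rule at $y_j=0$, followed by a shift, gives
$$\partial_jf(y)=v_j(y_B-y_j\mathbf 1)^T\begin{pmatrix}\nabla_Bf(y)\\1\end{pmatrix} \tag{6.11}$$
wherever the right side is defined. Here $v_j$ belongs to the vector space $\mathcal V$ of maps $\mathbb R^B\to\mathbb R^{r+1}$ whose components are quotients of analytic functions. Define $(\tau_sv)(z)=v(z-s\mathbf 1)$ on $\mathcal V$, and let $e\in\mathcal V$ be the constant map $(0,\dots,0,1)^T$.

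Fix a generic $y_E$. The vectors $u\in\mathbb R^E$ for which $u^T\nabla_Ef(y_E,\cdot)$ equals some constant $\kappa$ form a subspace of codimension at most $r$. For such $u$, (6.11) and $\rho(A)=r$ imply $\sum_ju_j\tau_{y_j}v_j=\kappa e$. Hence the family $(\tau_{y_j}v_j)_{j\in E}$ has rank at most $r$ in $\mathcal V/\mathbb Re$. Linear independence is detected by evaluation at finitely many points, and so persists under small changes of $y_E$. The rank bound therefore holds for every $y_E$.

*Step 3: a finite-dimensional invariant space.* We use Rado's theorem in its defect form (Rado 1942; Perfect 1969). It states that, for finitely many nonempty subsets $S_j$, $j\in E$, of a vector space, the largest rank of a selection $s_j\in S_j$ is
$$\min_{J\subset E}\Big(\dim\operatorname{span}\bigcup_{j\in J}S_j+|E\setminus J|\Big).$$
Apply it to the orbits of the $v_j$ in $\mathcal V/\mathbb Re$. We obtain $J\subset E$ such that
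$$\mathcal W=\operatorname{span}\{e,\ \tau_sv_j:\ j\in J,\ s\in\mathbb R\}$$
has dimension $\ell+1$, where $\ell+|E\setminus J|\le r$.

The group $\tau$ acts on $\mathcal W$ and fixes $e$. Evaluation at finitely many points shows that the action is continuous. In a basis $(w_1,\dots,w_\ell,e)$ its generator has the form (6.10). So the coordinates $(t_j(s),b_j(s))$ of $\tau_sv_j$, $j\in J$, are as in (3.3). By (6.11), on a dense open set,
$$\partial_jf(y)=b_j(y_j)+t_j(y_j)^T\theta(y),\quad j\in J,\qquad\text{where }\ \theta_i(y)=w_i(y_B)^T\begin{pmatrix}\nabla_Bf(y)\\1\end{pmatrix}.$$
For each $j\notin J$ add the score $y_j$, extending $M$ and $\beta$ by zeros. Then (3.2) holds for a power model of order $\ell+|E\setminus J|+|A|+|B|\le3r$. $\square$

**Proof of Theorem 3.8:** Join $j\ne k$ by an edge if $H_{jk}\not\equiv0$. This graph is connected. Otherwise $f=f_1(y_B)+f_2(y_{B^c})$, and by (2.1) $h$ is exponential along the indicator vector of $B$. This contradicts the integrability in (2.1) for $j\notin B$. In particular $\dim h\ge1$.

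Let $\dim h=1$. Then $H_{ij}H_{kl}=H_{ik}H_{jl}$ for distinct indices. By analyticity, the four endpoints of two disjoint edges form a clique. A vertex adjacent to one member of a clique of size at least four is then adjacent to all its members. So the graph is either complete or has no two disjoint edges, and in the latter case it is a star.

*The complete graph.* Here $(\mathrm D_1)$ holds on a dense set. Theorem 3.6(i) gives a power model with a scalar $M=\mu$, and all $l_j\ne0$ by connectedness. By continuity the inclusion (3.2) holds everywhere. In the coordinates $T_j(y_j)$, which range over a box, all partial derivatives of $f-\sum_ja_j$ coincide. Hence (3.1) holds globally.

Let $\mu\ne0$. By Remark 3.7, we can write $f=\gamma^Ty+\Phi(z)$ with $z=\sum_jw_je^{\mu y_j}$ and $w_j\ne0$. Homogeneity gives $\mu z\Phi'(z)=1-\sum_j\gamma_j$. If the $w_j$ had both signs, then $z=0$ would be attained and $\Phi$ would be constant, contradicting connectedness. So we may take $w_j>0$. This gives the formula in (i) with $\gamma_j=\mu\rho_j$. By Dirichlet's integral, $\int h\,dy_{D\setminus j}$ is finite if and only if $\rho_j>1/\mu$ and $\rho_k>0$ for all $k\ne j$.

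Let $\mu=0$. Then $f=\Phi(z)+\gamma^Ty+\frac\beta2\sum_jl_jy_j^2$ with $z=\sum_jl_jy_j$. Homogeneity gives
$$\Phi'(z)\sum_jl_j+\beta z+\sum_j\gamma_j=1 .$$
If $\sum_jl_j=0$, then $\beta=0$. In that case $h$ is exponential along any direction $u$ with $u_1=0$ and $\sum_jl_ju_j=0$, contradicting integrability. Hence $\Phi''=-\beta/\sum_jl_j$, and $\beta\ne0$ by connectedness. This gives the formula in (ii) with $w_j=-\beta l_j$. Integrability is equivalent to the stated condition on $\Omega$.

*The star with centre $i$.* By (2.1), $f=y_i+\sum_{j\ne i}f_j(y_j-y_i)$ with $f_j''\not\equiv0$. Let $B$ consist of two leaves $j,k$. Since $\dim\mathcal A_B\le1$, any translate of $f_j''$ is proportional to any translate of $f_k''$. Hence all $f_j''$ are multiples of one exponential $e^{\mu u}$. Integrability requires that $e^{f_j(u)}$ and $e^{f_j(u)-u}$ be integrable. Integrating twice, we obtain (iii).

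Conversely, the densities in (i) and (ii) have scores of order one. In (iii), if $i\in B$, only the $i$th component of $\nabla_Bf$ varies with $y_{B^c}$. If $i\notin B$, then $\nabla_Bf$ is affine in $y_i$ or in $e^{-\mu y_i}$ for fixed $y_B$. In all cases $\dim h=1$. $\square$

**Proof of Theorem 4.2:** *Step 1: identification.* For $j>r$ put
$$Z_j(y;\vartheta)=\det\big(t_l(y_l)^T,\ \partial_lf(y)-b_l(y_l)\big)_{l\in\{1,\dots,r,j\}}.$$
Expand (4.1) along its last column. The cofactor in row $l$ does not depend on $y_l$, so integration by parts gives
$$m_i(\vartheta)=-\int\psi_i(y)Z_{j_i}(y;\vartheta)\,\nu(dy). \tag{6.12}$$
By continuity and the choice of the cubes, $m_i(\vartheta)=0$ for all $i\in\mathbb N$ if and only if all $Z_j(\cdot;\vartheta)$ vanish identically. The determinant of the first $r$ rows of $L(y)$ is analytic and equals one at the origin. So the vanishing of all $Z_j$ is equivalent to (3.2).

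In case (ii), no $\vartheta$ satisfies (3.2), by Theorem 3.2(i). Compactness then gives $\min_\Theta|m|>0$ for all large $q$. In case (i), $\vartheta_0$ is the only solution, by Theorem 3.6(i).

*Step 2: the Jacobian in case (i).* A dot denotes the derivative at $\vartheta_0$ in a direction $\dot\vartheta$. Suppose that $\dot m_i=0$ for all $i\in\mathbb N$. By (6.12), all $\dot Z_j$ vanish identically. Take an open box in $G$ on which the first $r$ rows of $L(y)$ are independent, and there write $L$ for $L(y)$. We have $\nabla f-b=L\theta$ with a $C^1$ function $\theta$.

In the determinant $Z_j$, subtract from the last column the combination of the other columns with coefficients $\theta(y)$, and then differentiate in $\vartheta$. Since $\dot Z_j=0$, we obtain
$$\dot b+\dot L\theta=L\zeta \tag{6.13}$$
with a $C^1$ function $\zeta$. By (6.8), $K=L\Sigma L^T$ with $\Sigma$ nonsingular. Differentiating the rows other than $l$ of $\nabla f-b=L\theta$ in $y_l$ gives $\partial_l\theta=\Sigma t_l$.

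Let $L_B$ and $L_{B^c}$ have rank $r$. Differentiating the rows $B$ of (6.13) in $y_l$, $l\notin B$, gives $\dot L_B\Sigma t_l\in\operatorname{col}L_B$. These vectors $\Sigma t_l$ span $\mathbb R^r$, so $\operatorname{col}\dot L_B\subset\operatorname{col}L_B$. By Lemma 6.2 and (6.13),
$$\dot L=LP(y),\qquad\dot b=L\eta(y).$$
The rows other than $l$ determine $P$ and $\eta$. These therefore do not depend on any $y_l$ and are constant.

By analyticity both identities hold on $\mathbb R^d$. The normalization at $y=0$ forces $P=0$ and $\eta=0$. Thus $\dot t_j\equiv0$ and $\dot b_j\equiv0$. From $t_j(0)=l_j$, $b_j(0)=\gamma_j$, $t_j'=Mt_j$ and $b_j'=\beta^Tt_j$ we get $\dot\vartheta=0$.

It follows that $\Delta$ has full column rank for large $q$, so that $\vartheta_0$ is an isolated zero of $m$. By Step 1 and compactness, it is the only zero in $\Theta$ once $q$ is large enough. We also take $q_0>d(r+1)$.

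*Step 3: the central limit theorem.* Put $Y_{ij}=\log\{n(1-F_j(X_{ij}))/k\}$ and $\nu_n=k^{-1}\sum_i\delta_{Y_i}$, and define
$$W_{n,j}(u)=\sqrt k\,\big(\nu_n\{y:y_j\le u\}-e^u\big).$$
Each tail empirical process $W_{n,j}$ converges weakly, uniformly on sets bounded above, to a Brownian motion at time $e^u$; see de Haan and Ferreira (2006). Since $e^{\widehat Y_{ij}}=\nu_n\{y:y_j\le Y_{ij}\}$, we have
$$\widehat Y_{ij}-Y_{ij}=k^{-1/2}e^{-Y_{ij}}W_{n,j}(Y_{ij})+O_P(k^{-1}),$$
uniformly over the $O_P(k)$ observations for which $Y_i$ or $\widehat Y_i$ lies in a given compact set.

By (C1) and Chebyshev's inequality, $\nu_n$ converges vaguely in probability, on the scale $e^y$, to the limit in (C1). The same holds for $\widehat\nu$, because the $W_{n,j}$ are bounded in probability on sets bounded above. In particular, $\widehat m$ and its Jacobian converge in probability to $m$ and its Jacobian, uniformly on $\Theta$. Moreover $\widehat\Gamma=O_P(1)$, since $\widehat g^*$ is uniformly $O_P(1)$ and vanishes at all but $O(k)$ observations. Together with Step 1, this proves (ii).

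In case (i), let $g^*$ be the function in (4.2) with $(\vartheta_0,\nu)$ in place of $(\tilde\vartheta,\widehat\nu)$. Taylor's formula and the asymptotic equicontinuity of the $W_{n,j}$ give, at $\vartheta_0$,
$$\sqrt k\,\widehat m=\sqrt k\int g\,d\nu_n+\sum_j\int\partial_jg(z)e^{-z_j}W_{n,j}(z_j)\,\nu(dz)+o_P(1).$$
Integration by parts in all coordinates, (C2) and $m(\vartheta_0)=0$ show that $\sqrt k\,E\int g\,d\nu_n\to0$. Therefore
$$\sqrt k\,\widehat m(\vartheta_0)=k^{-1/2}\sum_{i=1}^n\big(g^*(Y_i)-Eg^*(Y_i)\big)+o_P(1).$$
On the scale $e^y$, the function $g^*$ is continuous and has compact support in the space of (C1). So $(n/k)E\,g^*(Y_1)g^*(Y_1)^T$ converges to a matrix $\Gamma$, while $Eg^*(Y_1)=O(k/n)$. Lindeberg's theorem gives $\sqrt k\,\widehat m(\vartheta_0)\xrightarrow{d}\mathcal N(0,\Gamma)$.

By Step 2, $\tilde\vartheta$ is consistent. The integrals in (4.2) are distribution functions of signed measures with continuous limits, so $\widehat g^*\to g^*$ uniformly in probability. Hence $\widehat\Gamma\to\Gamma$ in probability.

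*Step 4: $\Gamma$ is nonsingular.* Let $u^T\Gamma u=0$. Since $h>0$, the function $u^Tg^*$ vanishes on $\mathbb R^d$. Thus $u^Tg$ is a sum of univariate functions. It also has compact support, so it is zero.

Each $g_i$ is analytic on $C_i$ and vanishes outside $C_i$. It is not identically zero. To see this, fix a point of $C_i$ at which the first $r$ rows of $L(y)$ are independent, and let $y_{j_i}$ tend to the boundary; then $g_i/\psi_i$ is unbounded. If $u\ne0$, choose among the indices with $u_i\ne0$ the one for which $\pi_1(C_i)$ has the largest right endpoint. On an open subset of $C_i$ we have $u^Tg=u_ig_i$, which cannot vanish identically there. Hence $u=0$.

We have shown that $m$ has a unique zero in $\Theta$, which is interior, and that its Jacobian there has full rank. We have also shown uniform convergence of $\widehat m$ and its Jacobian, asymptotic normality of $\sqrt k\,\widehat m(\vartheta_0)$, and consistency of $\widehat\Gamma$ for the nonsingular matrix $\Gamma$. Under these conditions the optimally weighted method of moments has the two limits stated in (i); see Hansen (1982) and Newey and McFadden (1994). $\square$
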